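\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\title{\bf A Linear Quadratic Partially Observed Stackelberg Stochastic Differential Game without Nested Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the scalar linear-quadratic partially observed Stackelberg game of Zheng and Shi without their hypothesis that the follower knows everything the leader knows. The state weights are nonnegative and the control weights are uniformly positive. The leader observes one of the two driving Brownian motions, and the leader's control changes the follower's filtration. When the two observation noises coincide, the nesting hypothesis forces an explicit number $\varepsilon$ to vanish. We prove that for small $\varepsilon$ there is a unique equilibrium among all square integrable controls. It is affine and lies within $O(\varepsilon)$ of a Riccati feedback, and no solvability condition is needed. Smallness cannot be dropped: we give an explicit game with no equilibrium, even a randomized one. When the observation noises are independent, no smallness is needed. A randomized equilibrium then always exists. A nonrandomized one exists if the leader's input coefficient, the leader's control weight and the coefficient of the noise seen by the leader are nonzero constants.

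\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg stochastic differential game, partial observation, non-nested information, signalling, relative entropy, existence of equilibrium

\section{Introduction}

In a Stackelberg game \cite{S52}, a leader commits to a strategy and a follower responds optimally. If the follower sees the state only through noise, the leader's control has two effects: it moves the state, and it changes what the follower can infer. The second effect is absent when the follower already has all of the leader's information. When it is present, the leader's problem need not be convex, even for linear dynamics and quadratic costs.

The linear-quadratic (LQ for short) game with complete information was treated by Yong \cite{Yong02} and Bensoussan et al. \cite{BCS15}. Shi et al. \cite{SWX16,SWX20} studied nested and overlapping information generated by Brownian motions, which no control can alter. For information generated by observation processes, Li et al. \cite{LMFZ} considered a leader who sees the follower's observations, and Lin and Shi \cite{LS26} considered jumps and mean-variance criteria. Our starting point is the work of Zheng and Shi \cite{ZS}, where the leader's filtration is assumed to be contained in the follower's. Their main result \cite[Theorem 3.6]{ZS} gives the equilibrium in feedback form, provided three Riccati equations are solvable. Three further matrix inequalities, (A5)--(A7), are used for uniqueness.

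Without nesting, the closest results concern teams and Nash games. Witsenhausen \cite{Wit68} showed that optimal strategies can be nonlinear, and Lu and Li \cite{LL26} recently determined when they are affine in his example. Gupta et al. \cite{GYBL} proved existence for discrete time LQ Gaussian teams with independent observation noises; see also \cite{SY22,ZB26}. Babichenko \cite{Bab26} showed that the solutions of a deterministic fixed point problem give Nash equilibria of continuous time games with private signals. We know of no earlier existence theorem for the game of \cite{ZS} without nesting.

We keep the standing assumptions (A1)--(A4) of \cite{ZS} and remove the nesting hypothesis. Both noise patterns of that paper are treated: its main model, where the two observation noises coincide, and the model of its Remark 2.4, where they are independent. The contributions are the following.

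(1) With a common observation noise, nesting forces the number $\varepsilon$ in \eqref{eps} to be zero, and the two uncontrolled filtrations are then equal (Lemma \ref{nest}). We prove that the game has a unique equilibrium whenever $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the horizon and the bounds on the data (Theorem \ref{thmA}). The equilibrium is affine, and it is optimal against all nonlinear controls. For $\varepsilon=0$ we obtain a feedback form with no solvability condition and without (A5)--(A7). The leader's effect on the follower's observation need not be small.

(2) With independent observation noises, a randomized equilibrium exists for every horizon and all data (Theorem \ref{thmB}). If $B_2,\bar c,\bar R$ are nonzero constants, a nonrandomized equilibrium exists, again without any smallness (Theorem \ref{thmP}). It is described by a Gibbs measure on path space. We do not claim uniqueness in this case.

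(3) With a common observation noise, there are data for which no equilibrium exists, randomized or not (Theorem \ref{thmC}). So the restriction in (1) cannot simply be deleted. The two noise patterns, which \cite[Remark 2.4]{ZS} regards as interchangeable, behave differently once nesting is removed.

Several tools come from elsewhere. We use F\"ollmer's entropy formula \cite{Fol86,Leh13} and the duality argument of Bobkov and G\"otze \cite{BG99}. The compactness argument follows the change of measure method of \cite{FP82,GYBL}. To remove randomization we use the ideas of Gehring \cite{Geh73} and Yamada and Watanabe \cite{YW71}; other conditions for strong solvability of such equations are in \cite{Leh13,UZ07}. The counterexample uses a form of Wilson's layered coupling \cite{Wil00}. It is related in spirit to Simon's Bayesian game without a measurable equilibrium \cite{Sim03}.

Section 2 sets up the game. Section 3 solves the follower's problem and then treats the leader's problem for each noise pattern. Section 4 contains the counterexample, Section 5 an application, and Section 6 some open questions.

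\section{Problem Formulation}

Fix $T>0$ and two independent one-dimensional Brownian motions $W,\bar W$. We write $\mathbb F^X=(\mathcal F^X_t)$ for the augmented filtration of a process $X$. The norm and inner product of $L^2([0,T]\times\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $L^2_{\mathbb G}$ is its subspace of $\mathbb G$-progressive processes. The norm of $L^2(\Omega)$ is $\|\cdot\|_2$.

The scalar state and the observations of the follower and the leader are
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=(Ax+B_1v_1+B_2v_2+\alpha)dt+c\,dW+\bar c\,d\bar W,& x(0)&=x_0,\\
dY_1&=(fx+g)dt+dW,& Y_1(0)&=0,\\
dY_2&=(f_2+v_2)dt+d\beta,& Y_2(0)&=0.
\end{aligned}\right.
\end{equation}
In {\bf Game (C)} the noise is common, $\beta=W$. In {\bf Game (I)} the noises are independent, $\beta=\bar W$. The costs are
\begin{align*}
J_1&=\tfrac12\E\Big[\int_0^T(Lx^2+Rv_1^2+2lx+2rv_1)dt+Mx_T^2+2mx_T\Big],\\
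J_2&=\tfrac12\E\Big[\int_0^T(\bar Lx^2+\bar Rv_2^2+2\bar lx+2\bar rv_2)dt+\bar Mx_T^2+2\bar mx_T\Big].
\end{align*}
The following assumption is (A1)--(A4) of \cite{ZS}. It is in force throughout.

\medskip
\noindent{\bf (A)} All data are deterministic, measurable and bounded in absolute value by a constant $K$. Moreover $L,\bar L,M,\bar M\ge0$ and $R,\bar R\ge1/K$.

\medskip
Put $S_1=B_1^2/R$ and $S_2=B_2^2/\bar R$. Each player remembers his or her own control and can subtract its effect from the observation. Thus the leader's filtration is $\mathbb F^\beta$. For the follower, write $x=z+y$, where $\dot y=Ay+B_1v_1$ and $y_0=0$. Then $z$ and
\[
Y_t:=Y_1(t)-\int_0^tfy\,ds=W_t+\int_0^t(fz+g)ds
\]
do not depend on $v_1$. The follower's filtration is $\mathbb Y^{v_2}=(\cY_t):=\mathbb F^Y$. It does depend on $v_2$.

\begin{definition}
Let $\Gamma(v_2)$ be the unique minimizer of $J_1(\cdot,v_2)$ on $L^2_{\mathbb Y^{v_2}}$, and let $J(v_2)=J_2(\Gamma(v_2),v_2)$. A Stackelberg equilibrium point is a pair $(\Gamma(\bar v_2),\bar v_2)$ such that $\bar v_2$ minimizes $J$ on $L^2_{\mathbb F^\beta}$.
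\end{definition}

\begin{definition}
A randomized control is a process $v_2\in L^2_{\mathbb G}$, on some probability space carrying $(W,\bar W)$, where $\beta$ is a $\mathbb G$-Brownian motion and $\mathcal G_T$ is independent of the other Brownian motion. A randomized equilibrium is a pair $(\Gamma(\bar v_2),\bar v_2)$ such that $\bar v_2$ minimizes $J$ over all randomized controls.
\end{definition}

\begin{Remark}
In \cite{ZS}, following \cite{Ben92,WWX15}, the follower's control must also be adapted to $Y_1$ itself. This does not change the infimum of $J_1$: controls that use $Y$ with a positive delay are dense, and they are adapted to $Y_1$ by induction over the delay intervals. We use $L^2$ controls in place of the condition $\E\sup_t v_i(t)^2<\infty$, and we treat uniqueness as a conclusion rather than as part of the definition.
\end{Remark}

We measure the failure of nesting in Game (C) by
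\begin{equation}\label{eps}
\varepsilon:=\min_{0\le\tau\le T}\Big(\|\bar c\|_{L^2(0,\tau)}+\|f\|_{L^2(\tau,T)}\Big).
\end{equation}
In particular, $\varepsilon$ is small if either $f$ or $\bar c$ is small.

\medskip
\noindent{\bf Normalization.} Replacing $x_t$ by $x_t\exp(-\int_0^tA)$ makes $A=0$. This preserves (A) with a new $K$ and changes $\varepsilon$ by a bounded factor. Next, split the state and the controls into means and centered parts. The filtrations do not depend on the means. Each cost is the sum of the cost of a deterministic game for the means and a purely quadratic cost for the centered parts. In the deterministic game the follower's response is affine, so the leader's cost is uniformly convex and there is a unique equilibrium. In the purely quadratic game, the same splitting shows that optimal controls are automatically centered. Hence in all proofs we may assume
\[
A=\alpha=g=l=r=\bar l=\bar r=0,\qquad x_0=m=\bar m=0,
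\]
and we reuse these letters. We write $u=v_1$, $v=v_2$, and
\[
\eta_t=\int_0^t\bar c\,d\bar W,\qquad \bar Q(x)=\int_0^T\bar Lx^2dt+\bar Mx_T^2 .
\]

\begin{lemma}\label{nest}
Let $\mathbb Y^0$ be the follower's filtration for $v_2=0$. Then $\mathbb F^W\subseteq\mathbb Y^0$ if and only if $\varepsilon=0$, and in that case $\mathbb F^W=\mathbb Y^0$.
\end{lemma}
\begin{proof}
If $\varepsilon=0$, then $f\eta=0$ and $dY=f(\int_0^tc\,dW)dt+dW$. This linear equation is causally invertible, so the filtrations agree.

Conversely, suppose $\mathbb F^W\subseteq\mathbb Y^0$. Then $W$ is a $\mathbb Y^0$-martingale. So is the Kalman--Bucy innovation, which generates $\mathbb Y^0$. Their difference is continuous and of finite variation, hence zero. Thus $Y$ is $\mathbb F^W$-adapted, and so is $f\eta$. Since $\eta$ is independent of $W$, we get $f_t^2\int_0^t\bar c^2ds=0$ for a.e.\ $t$. Take $\tau=\sup\{t:\int_0^t\bar c^2ds=0\}$.
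\end{proof}

The inclusion in Lemma \ref{nest} is part of the hypothesis of \cite[Lemma 3.1]{ZS}. So the main theorem there concerns the case $\varepsilon=0$.

Let $\gamma$ denote Wiener measure, $H(\cdot|\cdot)$ relative entropy, and $H(\mu)=H(\mu|\gamma)$. We use three known facts. The first is the Donsker--Varadhan inequality, and the other two are due to F\"ollmer; see \cite[Section 2]{Leh13}.
\begin{itemize}
\item[(E1)] $\int\Psi\,d\mu\le H(\mu|\nu)+\log\int e^\Psi d\nu$ if $\Psi$ is nonnegative or $\mu$-integrable. In particular $\mu(E)\log(1/\nu(E))\le H(\mu|\nu)+\log2$.
\item[(E2)] If $B$ is a $\mathbb G$-Brownian motion in $\mathbb R^d$ and $h\in L^2_{\mathbb G}$, the law of $B+\int_0^\cdot h$ has entropy at most $\frac12\|h\|^2$.
\item[(E3)] If $X$ has law $\mu$ and $H(\mu)<\infty$, there is a nonanticipative functional $\mathfrak b$ such that $X-\int_0^\cdot\mathfrak b_t(X)dt$ is an $\mathbb F^X$-Brownian motion and $H(\mu)=\frac12\|\mathfrak b(X)\|^2$.
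\end{itemize}

\section{Main Result}

\subsection{Optimization for The Follower}

The follower's problem is standard, but we need its solution for an arbitrary filtration. Let $\Pi\ge0$ solve $\dot\Pi-S_1\Pi^2+L=0$, $\Pi_T=M$. Put $e(t,s)=\exp(-\int_t^sS_1\Pi)$ and
\[
\theta_t(z)=e(t,T)Mz_T+\int_t^Te(t,s)L_sz_s\,ds,\qquad
(\cM\phi)_t=-\int_0^te(s,t)S_1(s)\phi_s\,ds .
\]
Note that $\theta_t(1)=\Pi_t$. Given a filtration $\mathbb G$, let $\sP\phi=\hat\phi$ be the orthogonal projection onto $L^2_{\mathbb G}$, so that $\hat\phi_t=\E[\phi_t|\mathcal G_t]$ for a.e.\ $t$.

\begin{theorem}\label{fol}
In the normalized game, fix a control $v$, possibly randomized. The unique minimizer of $J_1(\cdot,v)$ on $L^2_{\mathbb G}$ is characterized by
\begin{equation}\label{foc}
u=-R^{-1}B_1\hat p,\qquad p_t=Mx_T+\int_t^TLx\,ds .
\end{equation}
With $\theta=\theta(z)$, it is given by $\hat p=\Pi y+\hat\theta$ and $y=\cM\hat\theta$. Thus $x=z+\cM\hat\theta$.
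\end{theorem}
\begin{proof}
The cost is uniformly convex, with gradient $\sP(Ru+B_1p)$. This gives \eqref{foc}. Let $y=\cM\hat\theta$, so that $\dot y=-S_1(\Pi y+\hat\theta)$, and let $x=z+y$. Since $\dot\theta=S_1\Pi\theta-Lz$,
\[
\tfrac{d}{dt}(\Pi y+\theta)=-Lx+S_1\Pi(\theta-\hat\theta),\qquad (\Pi y+\theta)_T=Mx_T .
\]
Integrating over $[t,T]$ and conditioning on $\mathcal G_t$ gives $\Pi y+\hat\theta=\hat p$.
\end{proof}

\subsection{Optimization for The Leader: Common Observation Noise}

This subsection concerns Game (C). Constants $C$ depend only on $K$ and $T$.

\subsubsection{The Feedback Form and a Cost Identity}

For the original data, consider the Riccati equation of the open-loop Stackelberg game with complete information (see \cite{FJL01,BCS15}):
\begin{equation}\label{ric}
\dot{\mathcal P}+2A\mathcal P-\mathcal{PSP}+\begin{pmatrix}\bar L&L\\L&0\end{pmatrix}=0,\quad
\mathcal P_T=\begin{pmatrix}\bar M&M\\M&0\end{pmatrix},\quad
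\mathcal S=\begin{pmatrix}S_2&S_1\\S_1&0\end{pmatrix}.
\end{equation}
We need the following elementary bounds.

\begin{lemma}\label{riclem}
Equation \eqref{ric} has a solution $\mathcal P=\left(\begin{smallmatrix}a&b\\b&-n\end{smallmatrix}\right)$ on $[0,T]$, with $0\le a,b,n\le C$. Moreover $a_t\le Ca_s$ and $b_t\le Cb_s$ for $s\le t$, and $n\le Cb$.
\end{lemma}
\begin{proof}
With $A=0$, the equations on the maximal interval of existence are
\[
-\dot a=\bar L-(S_2a+2S_1b)a,\quad -\dot n=S_2b^2-2S_1bn,\quad -\dot b=L+S_1an-(S_2a+S_1b)b .
\]
Variation of constants gives $a,n\ge0$ and then $b\ge0$. Hence $a\le C$. Further,
\[
-\tfrac d{dt}(an+b^2)=\bar Ln+2Lb-(S_2a+2S_1b)(an+b^2).
\]
So $\psi=1+n+an+b^2$ satisfies $-\dot\psi\le C\psi$, and the solution is bounded and global. Finally $\dot a\le Ca$, $\dot b\le Cb$ and $n_t\le\int_t^TS_2b^2ds\le Cb_t$.
\end{proof}

Let $\mathbf e=(1,0)^\top$ and $\alpha_0=\alpha-B_1r/R-B_2\bar r/\bar R$. Define $\varphi$, $X^\circ=(x^\circ,k^\circ)^\top$ and a pair of controls by
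\begin{equation}\label{fb}
\left\{\begin{aligned}
&\dot\varphi+(A-\mathcal{PS})\varphi+\alpha_0\mathcal P\mathbf e+(\bar l,l)^\top=0,\qquad \varphi_T=(\bar m,m)^\top,\\
&dX^\circ=\big[AX^\circ-\mathcal S(\mathcal PX^\circ+\varphi)+\alpha_0\mathbf e\big]dt+c\,\mathbf e\,dW,\qquad X^\circ_0=x_0\mathbf e,\\
&(\lambda^\circ,q^\circ)^\top=\mathcal PX^\circ+\varphi,\\
&v_1^\circ=-R^{-1}(B_1q^\circ+r),\qquad v_2^\circ=-\bar R^{-1}(B_2\lambda^\circ+\bar r).
\end{aligned}\right.
\end{equation}
The drifts of $q^\circ$ and $\lambda^\circ$ are $-(Aq^\circ+Lx^\circ+l)$ and $-(A\lambda^\circ+\bar Lx^\circ+Lk^\circ+\bar l)$. Thus the means in \eqref{fb} solve the first order conditions of the deterministic game, which are sufficient by convexity. We now return to the normalized game and write $v^\circ=v_2^\circ$.

Suppose the follower uses a filtration $\mathbb G\subseteq\mathbb F^{W,\bar W}$. Define
\[
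\dot k=-S_1(a\hat x+bk),\quad k_0=0,\qquad \lambda=ax+bk,\qquad q=bx-nk,\qquad \tilde x=x-\hat x,
\]
and the residual $\cR=(\cR_1,\cR_2)$ by
\[
\cR_1=\bar R^{1/2}(v+\bar R^{-1}B_2\lambda),\qquad \cR_2=(2S_1ab)^{1/2}\tilde x .
\]
A \emph{deterministic operator} means a bounded operator on $L^2(0,T)$, applied pathwise.

\begin{lemma}\label{ident}
For every $v\in L^2_{\mathbb F^W}$, with the follower responding optimally in $L^2_{\mathbb G}$,
\begin{equation}\label{sos}
2J_2=\int_0^Ta(c^2+\bar c^2)dt+\|\cR\|^2 .
\end{equation}
Moreover $\hat p-\hat q=\sP\mathcal N\cR_1$, where $\mathcal N$ is a deterministic operator of norm at most $C$, independent of $v$ and $\mathbb G$.
\end{lemma}
\begin{proof}
Apply It\^o's formula to $ax^2+2bxk-nk^2$, using $B_1u=-S_1\hat p$ and $\dot k=-S_1\hat\lambda$:
\begin{align*}
&\E\bar Q(x)+2\E\Big[Mx_Tk_T+\int_0^TLxk\,dt\Big]\\
&\quad=\E\int_0^T\big[a(c^2+\bar c^2)+S_2\lambda^2+2B_2\lambda v+2S_1q(\lambda-\hat\lambda)-2S_1\lambda\hat p\big]dt .
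\end{align*}
The second term on the left is $2\langle\dot k,p\rangle=-2\langle S_1\lambda,\hat p\rangle$, and it cancels the last term on the right. Also $\E[q(\lambda-\hat\lambda)]=ab\,\E\tilde x^2$. Adding $\E\int\bar Rv^2dt$ gives \eqref{sos}.

Put $w=B_2v+S_2\lambda=B_2\bar R^{-1/2}\cR_1$. The drift of $q$ is
\[
-Lx+bw+bS_1(q-\hat p)-nS_1(\lambda-\hat\lambda),
\]
and $q_T=p_T$. Hence $\phi=\hat p-\hat q$ satisfies $\phi_t=\E[\int_t^Tb(w-S_1\phi)ds\,|\,\mathcal G_t]$. By Gronwall's inequality, the only solution is
\[
\phi_t=\E\Big[\int_t^Te^{-\int_t^sS_1b}\,b_sw_s\,ds\,\Big|\,\mathcal G_t\Big].\qedhere
\]
\end{proof}

\subsubsection{Dependence of the Filter on the Leader's Control}

Let $\mathcal C$ be the first Wiener chaos of $(W,\bar W)$. Let $\mathcal H_1$ be the space of square integrable $\mathcal C$-valued processes, adapted or not. The \emph{linear controls} form the space $\mathcal V=\mathcal H_1\cap L^2_{\mathbb F^W}$. Fix a minimizer $\tau$ in \eqref{eps}, and let $\pi$ be the projection of $\mathcal C$ onto the closed span of the increments of $\bar W$ after $\tau$. For $G\in\mathcal H_1$ put
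\[
[G]=\|G-\pi G\|+\varepsilon\|G\| .
\]
Then $[\eta]\le C\varepsilon$, and $[\cD G]\le\|\cD\|\,[G]$ for every deterministic operator $\cD$. Write $\sP^v$ and $\sP^W$ for the projections associated with $\mathbb Y^v$ and $\mathbb F^W$. For $G\in\mathcal H_1$ and $\delta\in L^2_{\mathbb F^W}$,
\begin{equation}\label{rep}
\langle G,\delta\rangle=\langle\sP^WG,\delta\rangle,\qquad \sP^WG\in\mathcal V,\qquad\|\sP^WG\|\le[G].
\end{equation}

The next lemma expands the filter around a linear control. The perturbation may be nonlinear and of any size.

\begin{lemma}\label{proj}
Let $v^*\in\mathcal V$ with $\|v^*-v^\circ\|\le1$, and write $\sP^*=\sP^{v^*}$. Let $G,G'\in\mathcal H_1$. There is $\Lambda\in\mathcal V$ with $\|\Lambda\|\le C[G]\|G'\|$ such that, for all $v=v^*+\delta\in L^2_{\mathbb F^W}$,
\begin{itemize}
\item[(a)] $\|(\sP^*-\sP^W)G\|\le C\varepsilon\|G\|$ and $\|\sP^*G\|\le C[G]$;
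\item[(b)] $\|(\sP^v-\sP^*)G\|\le C[G]\|\delta\|$;
\item[(c)] $|\langle G,(\sP^v-\sP^*)G'\rangle-\langle\Lambda,\delta\rangle|\le C[G]\|G'\|\|\delta\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: the Gaussian filter.} Let $z^*,Y^*$ correspond to $v^*$. Then $z^*_t=\int_0^t\kappa(t,s)dW_s+\eta_t$, with $\sup_t\|\kappa(t,\cdot)\|_{L^2}\le C$. Put $(Vh)_t=f_t\int_0^t\kappa(t,s)h_sds$. Since $|(Vh)_t|^2\le C\int_0^th^2ds$, the Volterra operator $I+V$ has an inverse of norm at most $C$ on $L^2$ of every subinterval.

For $\sigma\in\{0,\tau\}$, let $\cK_t^\sigma\subset\mathcal C$ be the closed span of $\{W_s,\bar W_s:s\le\sigma\}$ and $\{Y^*_s:s\le t\}$. The $W$-kernel of $\int_0^t\phi\,dY^*$ is $(I+V)^*\phi$. Its $\bar W$-part $\int_0^t\phi f\eta\,ds$ has norm at most $C\varepsilon\|\phi\|_{L^2}$, because $\|f\eta\|\le C\varepsilon$. So $\cK^0_t$ is the graph of an operator of norm at most $C\varepsilon$ over the first chaos of $W|_{[0,t]}$. Together with \eqref{rep}, this proves (a).

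The variables $F=F_0+\int_\tau^T\phi\,dY^*$, with $F_0\in\mathcal C$ measurable with respect to $\mathcal F^{W,\bar W}_\tau$, are dense in $\cK_T^\tau$. Their $W$-kernel on $(\tau,T]$ gives $\|\phi\|_{L^2}\le C\|F\|_2$. Also
\[
\|\pi F\|_2\le C\|f\|_{L^2(\tau,T)}\|\phi\|_{L^2}\le C\varepsilon\|F\|_2 .
\]
By duality, the projection $G^\sharp_t$ of $G_t$ onto $\cK^\tau_t$ satisfies
\begin{equation}\label{sharp}
\|G^\sharp\|\le C[G].
\end{equation}

\emph{Step 2: an adapted shift.} Let $\zeta_t=\int_0^tB_2\delta\,ds$ and $h=h^\sigma=(I+V)^{-1}(1_{(\sigma,T]}f\zeta)$. This process is adapted and vanishes on $[0,\sigma]$. It is the image of $\delta$ under a deterministic operator, and
\[
\|h^0\|\le C\|\delta\|,\qquad\|h^\tau\|\le C\varepsilon\|\delta\| .
\]
For a random variable $F$ put $F^h=F(W+\int_0^\cdot h,\bar W)$, which is well defined by (E2). If $F\in\mathcal C$ has $W$-kernel $\phi$, then $F^h=F+\int\phi h\,dt$, so $\|F^h-F\|_2\le\|F\|_2\|h\|$. In particular
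\[
Y^v_t=(Y^*_t)^h+\int_0^{t\wedge\sigma}f\zeta\,ds .
\]
Consequently every bounded $\cY^v_t$-measurable variable has the form $\psi^h$, with $\psi$ bounded and $\sigma(\cK^\sigma_t)$-measurable.

Let $F\in\mathcal C$ be orthogonal to $\cK^\sigma_t$. Then $F$ is independent of $\psi$, so $\E\exp(F\psi-\frac12\|F\|_2^2\psi^2)=1$. By (E1) and (E2),
\[
\E[F^h\psi^h]\le\tfrac12\|F\|_2^2\|\psi^h\|_2^2+\tfrac12\|h\|^2 .
\]
Rescaling $\psi$ gives $\E[F^h\psi^h]\le\|F\|_2\|\psi^h\|_2\|h\|$. Therefore
\begin{equation}\label{leak}
\big\|\E[F|\cY^v_t]\big\|_2\le2\|F\|_2\|h^\sigma\|\qquad\text{for }F\in\mathcal C,\ F\perp\cK^\sigma_t .
\end{equation}

\emph{Step 3: the expansion.} Write $G=\sP^*G+E$. Apply \eqref{leak} to $G-G^\sharp$ with $\sigma=\tau$, and to $G^\sharp-\sP^*G$ with $\sigma=0$. By \eqref{sharp} and (a),
\[
\|\sP^vE\|\le C[G]\|\delta\| .
\]
Now take $h=h^0$ and put $D=(\sP^*G)^h-\sP^*G$. The map $\delta\mapsto D$ is a deterministic operator of norm at most $C\|\sP^*G\|\le C[G]$. The process $\sP^*G+D$ is $\mathbb Y^v$-adapted, so
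\[
(\sP^v-\sP^*)G=\sP^vE+(I-\sP^v)D .
\]
This proves (b). Define $E',D'$ from $G'$ in the same way. Using $G=(\sP^*G+D)+E-D$ and $\langle\sP^*G,E'\rangle=0$, we get
\begin{align*}
\langle G,(\sP^v-\sP^*)G'\rangle={}&\langle D,E'\rangle+\langle E,D'\rangle\\
&+\langle\sP^v(E-D),\sP^vE'\rangle-\langle\sP^vE,D'\rangle-\langle D,(I-\sP^v)D'\rangle .
\end{align*}
The second line is bounded by $C[G]\|G'\|\|\delta\|^2$. The first two terms equal $\langle G'',\delta\rangle$, where $G''\in\mathcal H_1$ does not depend on $\delta$ and $[G'']\le C[G]\|G'\|$. By \eqref{rep}, we may take $\Lambda=\sP^WG''$.
\end{proof}

\subsubsection{Existence and Uniqueness}

\begin{theorem}\label{thmA}
Let {\bf (A)} hold. There are $\varepsilon_0,C>0$, depending only on $K$ and $T$, such that for $\varepsilon\le\varepsilon_0$ Game (C) has exactly one Stackelberg equilibrium point $(\bar v_1,\bar v_2)$. It satisfies
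\[
\bar v_2(t)=\E v_2^\circ(t)+\int_0^t\bar k(t,s)dW_s,\qquad
\|\bar v_1-v_1^\circ\|+\|\bar v_2-v_2^\circ\|\le C\varepsilon,
\]
with a deterministic square integrable kernel $\bar k$. In particular, for $\varepsilon=0$ the equilibrium is the feedback \eqref{fb}.
\end{theorem}
\begin{proof}
Write $\cR(v)$ for the residual with $\mathbb G=\mathbb Y^v$. Let $v^*$ and $v=v^*+\delta$ be as in Lemma \ref{proj}. Put $G=\cR(v^*)$, whose components lie in $\mathcal H_1$. Let $\Delta$ denote the value of a quantity for $v$ minus its value for $v^*$.

By Theorem \ref{fol}, $x=z+\cM\sP^v\theta$ and $\hat x=\sP^vz+\cM\sP^v\theta$. So each component of $\cR(v)$ is a finite sum of terms
\begin{equation}\label{terms}
G'+\cD'\delta\qquad\text{and}\qquad\cD\,\sP^v(G'+\cD'\delta).
\end{equation}
Here $G'\in\mathcal H_1$ and the deterministic operators $\cD,\cD'$ do not depend on $\delta$, and their norms are at most $C$.

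\emph{Step 1: the residual is small.} Take $v^\circ$ and $\mathbb G=\mathbb F^W$. By \eqref{foc} the follower's response is $v_1^\circ$. Then $x=x^\circ+\eta$ and $k=k^\circ$, and the residual is $(\bar R^{-1/2}B_2a\eta,(2S_1ab)^{1/2}\eta)$. From $[\eta]\le C\varepsilon$, \eqref{terms} and Lemma \ref{proj}(a),
\begin{equation}\label{small}
[G]\le C(\varepsilon+\|v^*-v^\circ\|).
\end{equation}

\emph{Step 2: the residual controls $\delta$.} With $w,\phi$ as in the proof of Lemma \ref{ident},
\begin{align*}
\tfrac d{dt}\Delta x&=\Delta w-S_2\Delta\lambda-S_1\Delta q+S_1b\,\Delta\tilde x-S_1\Delta\phi,\\
\tfrac d{dt}\Delta k&=-S_1\Delta\lambda+S_1a\,\Delta\tilde x .
\end{align*}
Put $\Upsilon=a|\Delta x|+b|\Delta k|$. By Lemma \ref{riclem}, $|\Delta\lambda|+a|\Delta q|\le C\Upsilon$ and $S_1ab|\Delta\tilde x|\le C|\Delta\cR_2|$. The same lemma gives
\[
\Upsilon_t\le C\int_0^t\big(a|\tfrac d{ds}\Delta x|+b|\tfrac d{ds}\Delta k|\big)ds\le C\int_0^t\big(\Upsilon+|\Delta\cR|+|\Delta\phi|\big)ds .
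\]
Here $\Delta\phi=\sP^v\mathcal N\Delta\cR_1+(\sP^v-\sP^*)\mathcal NG_1$, and $|\delta|\le C(|\Delta\cR_1|+\Upsilon)$. Gronwall's inequality and Lemma \ref{proj}(b) yield
\begin{equation}\label{coer}
\|\delta\|\le C\|\Delta\cR\|+C[G]\|\delta\| .
\end{equation}
In the other direction, \eqref{terms} and Lemma \ref{proj}(b) give $\|\Delta\cR\|\le C\|\delta\|$.

\emph{Step 3: expansion of the cost.} By \eqref{sos}, $\Delta J=\langle G,\Delta\cR\rangle+\frac12\|\Delta\cR\|^2$. With $F=\cD^*G_i$, a term of the second kind in \eqref{terms} contributes
\[
\langle F,(\sP^v-\sP^*)G'\rangle+\langle\sP^*F,\cD'\delta\rangle+\langle(\sP^v-\sP^*)F,\cD'\delta\rangle
\]
to $\langle G_i,\Delta\cR_i\rangle$. By Lemma \ref{proj} and \eqref{rep}, there is $\Lambda(v^*)\in\mathcal V$ such that
\[
\|\Lambda(v^*)\|\le C[G],\qquad|\langle G,\Delta\cR\rangle-\langle\Lambda(v^*),\delta\rangle|\le C[G]\|\delta\|^2 .
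\]
Combine this with \eqref{small} and \eqref{coer}. There is $r=r(K,T)\in(0,1]$ such that, if $\varepsilon\le r$ and $v^*$ lies in $\mathcal B=\{v^*\in\mathcal V:\|v^*-v^\circ\|\le r\}$, then
\begin{equation}\label{conv}
C^{-1}\|\delta\|^2\le J(v^*+\delta)-J(v^*)-\langle\Lambda(v^*),\delta\rangle\le C\|\delta\|^2\qquad\text{for all }\delta\in L^2_{\mathbb F^W}.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{conv}, $J$ is continuous and convex on $\mathcal B$, so it has a minimizer $\bar v$ there. Apply \eqref{conv} at $v^\circ$. Since $J(\bar v)\le J(v^\circ)$ and $\|\Lambda(v^\circ)\|\le C\varepsilon$, we get $\|\bar v-v^\circ\|\le C\varepsilon$. For small $\varepsilon_0$ the point $\bar v$ is therefore interior to $\mathcal B$, and the upper bound in \eqref{conv} forces $\Lambda(\bar v)=0$. The lower bound then shows that $\bar v$ is the unique minimizer on all of $L^2_{\mathbb F^W}$. The estimate for $\bar v_1$ follows from Theorem \ref{fol} and Lemma \ref{proj}(a).
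\end{proof}

\subsection{Optimization for The Leader: Independent Observation Noises}

We turn to Game (I), with no smallness assumption. For a path $x$ put $|x|_*^2=\int_0^Tx^2dt+x_T^2$. Then
\[
\bar Q(x)\le C|x|_*^2,\qquad\sup_t|\theta_t(x)|\le C|x|_*,\qquad|\cM\phi|_*\le C\int_0^T|\phi|dt .
\]

\subsubsection{Randomized Equilibria}

Write $z=\xi+z^W$, where $\xi=\int_0^\cdot B_2v\,dt+\eta$ and $z^W=\int_0^\cdot c\,dW$. The process $\xi$ is independent of $W$. Let $h=h(\xi)$ solve $h_t=f_t(\xi_t-\int_0^tch\,ds)$, and put
\[
U=W+\int_0^\cdot h(\xi)dt,\qquad z^U=\int_0^\cdot c\,dU,\qquad\vartheta_t(\xi)=\theta_t(\xi)-\Pi_t\int_0^tc\,h(\xi)ds .
\]
The maps $h$ and $\vartheta$ are linear, and $\|h(\xi)\|_{L^2}+\sup_t|\vartheta_t(\xi)|\le C|\xi|_*$. We have $dY=fz^Udt+dU$, so $\mathbb Y^v=\mathbb F^U$. Future increments of $W$ are independent of $\cY_t$, so $\hat\theta=\Pi z^U+\hat\vartheta$. Hence
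\begin{equation}\label{xform}
x=x^0(\xi,U)+\cM\hat\vartheta,
\end{equation}
where $x^0$ is a linear function of $(\xi,z^U)$, bounded for $|\cdot|_*$.

Let $\mu$ be the law of $\xi$, and put $Z_t(\xi,U)=\exp(\int_0^th(\xi)dU-\frac12\int_0^th(\xi)^2ds)$. By the Cameron--Martin and Bayes formulas, $(\xi,U)$ has law $Z_T\,d\mu\,d\gamma$ and
\begin{equation}\label{bayes}
\hat\vartheta_t=\frac{\int\vartheta_t(\xi)Z_t(\xi,U)\mu(d\xi)}{\int Z_t(\xi,U)\mu(d\xi)} .
\end{equation}
Formulas \eqref{xform} and \eqref{bayes} define $\cJ(\mu):=\frac12\E\bar Q(x)$ for every law $\mu$ with $\int|\xi|_*^2d\mu<\infty$. The leader's cost is
\[
J(v)=\tfrac12\E\int_0^T\bar Rv^2dt+\cJ(\mu).
\]

\begin{theorem}\label{thmB}
Under {\bf (A)}, Game (I) has a randomized equilibrium.
\end{theorem}
\begin{proof}
A minimizing sequence $v^n$ is bounded in $L^2$. So the laws of $(\bar W,\int_0^\cdot v^n)$ are tight on $C[0,T]^2$, and we pass to a convergent subsequence. By lower semicontinuity, the limit is the law of a pair $(\bar W,\int_0^\cdot v)$ with
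\[
\E\int_0^T\bar Rv^2dt\le\liminf_n\E\int_0^T\bar R(v^n)^2dt .
\]
The independence of future increments of $\bar W$ from the past of the pair passes to the limit. After adjoining an independent $W$, the process $v$ is thus a randomized control. Moreover $\xi^n\to\xi$ in law. This is clear when $B_2,\bar c$ are smooth, and $L^2$ approximation of these coefficients changes $\xi^n$ by a uniformly small amount in $L^2(\Omega;C[0,T])$.

It remains to show $\cJ(\mu)\le\liminf\cJ(\mu^n)$. By Skorokhod's theorem, realize $\xi^n\to\xi$ almost surely under a measure $\mathbb Q$, together with an independent Brownian motion $U$. The second moments are bounded, so $\xi^n\to\xi$ in $L^1$. Also
\[
\int|Z_t(\xi^n,U)-Z_t(\xi,U)|\,\gamma(dU)\le2\wedge C|\xi^n-\xi|_* .
\]
Hence the numerators and denominators in \eqref{bayes} converge in $L^1(\gamma)$. So $\hat\vartheta^n\to\hat\vartheta$ in $dt\otimes\mathbb Q$-measure.

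By Jensen's inequality, $\E_{\mathbb Q}[Z_T(\xi^n,U)\int|\hat\vartheta^n|^2dt]$ is bounded. Since $Z_T(\xi^n,U)\to Z_T(\xi,U)>0$ in probability, the variables $\int|\hat\vartheta^n|^2dt$ are tight under $\mathbb Q$. It follows that $\int|\hat\vartheta^n-\hat\vartheta|dt\to0$ in probability, and so $|x^n-x|_*\to0$ in probability. Now apply Fatou's lemma to $\cJ(\mu^n)=\frac12\E_{\mathbb Q}[Z_T(\xi^n,U)\bar Q(x^n)]$.
\end{proof}

\subsubsection{Nonrandomized Equilibria}

The follower does not see the leader's randomization, so it cannot be removed by conditioning on it. We remove it by a regularity argument, under the following assumption on the original data.

\medskip
\noindent{\bf (B)} $B_2$, $\bar c$ and $\bar R$ are nonzero constants.

\medskip
After normalization, $\varkappa=B_2/\bar c$ is still constant and $\bar c$ is Lipschitz. Put $X=\bar W+\varkappa\int_0^\cdot v\,dt$. Then $\xi=\int_0^\cdot\bar c\,dX$ is a linear function of $X$, bounded for $|\cdot|_*$ by integration by parts. From now on we regard $h,\vartheta,x^0,Z$ as functions of $X$, and $\cJ$ as a function of the law of $X$. By (E2), (E3) and Theorem \ref{thmB}, the minimal randomized cost equals the minimum of
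\[
F(\mu)=\varrho H(\mu)+\cJ(\mu),\qquad\varrho=\bar R/\varkappa^2 ,
\]
and this minimum is attained. Fix a minimizer $\mu$, and let $X$ have law $\mu$ and be independent of $W$. Constants may now depend on $\mu$.

\begin{lemma}\label{moment}
There is $p>2$ such that $\E|X|_*^p<\infty$.
\end{lemma}
\begin{proof}
Let $\Theta=|X|_*$, $E=\{\Theta>s\}$ and $\delta=\mu(E)$, where $s\ge s_0\ge1$ and $s_0$ is so large that $\delta\le\frac12$. Let $\mu'=\mu(\cdot|E^c)$, with filter $\hat\vartheta'$ and state $x'$. Then $|\hat\vartheta'|\le Cs$ and
\[
|\hat\vartheta_t-\hat\vartheta'_t|=\big|\E[(\vartheta_t-\hat\vartheta_t')1_E|\cY_t]\big|\le C\,\E[\Theta1_E|\cY_t].
\]
On $E^c$ we have $|x'|_*\le Cs+C(|z^W|_*-s)_+$. By convexity, $\bar Q(x')\le\bar Q(x)+C|x'|_*|x'-x|_*$. Since $z^W$ is Gaussian,
\[
(1-\delta)\cJ(\mu')\le\cJ(\mu)+Cs\,\E[\Theta;E]+Ce^{-s^2/C}.
\]
With $\rho=d\mu/d\gamma$, we also have $(1-\delta)H(\mu')\le H(\mu)-\E[\log\rho;E]+\delta$. As $F(\mu)\le F(\mu')$ and $\delta\le\E[\Theta;E]$,
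\[
\E[\log\rho;E]\le Cs\,\E[\Theta;E]+Ce^{-s^2/C}.
\]
Use $\rho\log\rho\ge\alpha\Theta^2\rho-e^{\alpha\Theta^2}$ with a small $\alpha>0$, and Fernique's theorem. This gives
\[
\E[\Theta^2;\Theta>s]\le Cs\,\E[\Theta;\Theta>s]+Ce^{-s^2/C},\qquad s\ge s_0 .
\]
For $0<\epsilon<1$, multiply by $\epsilon s^{\epsilon-1}$ and integrate over $(s_0,n)$:
\[
\E[\Theta^2(\Theta\wedge n)^\epsilon]\le C\epsilon\,\E[\Theta^2(\Theta\wedge n)^\epsilon]+C .
\]
Choose $\epsilon$ with $C\epsilon<1$ and let $n\to\infty$.
\end{proof}

Let $\mathbb X=L^2(0,T)\times\mathbb R$ be the completion of path space for $|\cdot|_*$.

\begin{lemma}\label{gibbs}
We have $d\mu=e^{-\Phi}d\gamma$ for some $\Phi\in C^2(\mathbb X)$. There is $N\in L^1(\mu)$ such that, for each $r>0$ and each path $X$,
\begin{equation}\label{reg}
\big(|\Phi|+\|D\Phi\|+\|D^2\Phi\|\big)(X+\Delta)\le C_rN(X)\qquad\text{whenever }|\Delta|_*\le r .
\end{equation}
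\end{lemma}
\begin{proof}
Write $\bar Q(\cdot,\cdot)$ for the bilinear form of $\bar Q$. There is a linear map $x\mapsto\chi(x)$ with $\bar Q(x,\cM\phi)=\int\chi_t(x)\phi_tdt$ and $|\chi_t(x)|\le C|x|_*$. Put $m_t=\E[\chi_t(x)|\cY_t]$. By Lemma \ref{moment}, $\hat\vartheta$ and $m$ lie in $L^p(dt\otimes\PP)$. Regard them as fixed functions of $U$, and define
\begin{align*}
G(X,U)&=\tfrac12\bar Q\big(x^0(X,U)+\cM\hat\vartheta(U)\big)+\int_0^Tm_t(U)\big(\vartheta_t(X)-\hat\vartheta_t(U)\big)dt,\\
\Phi(X)&=\varrho^{-1}\int G(X,U)Z_T(X,U)\gamma(dU).
\end{align*}
The function $G$ is a quadratic polynomial in $X\in\mathbb X$. Its coefficients are bounded by $C\Psi(U)$, where
\[
\Psi=1+|z^U|_*^2+\int_0^T(m^2+\hat\vartheta^2)dt\in L^{p/2}(\PP).
\]
Under $Z_T(X,\cdot)d\gamma$, the ratio $Z_T(X+\Delta,U)/Z_T(X,U)$ equals $\exp(\int h(\Delta)dW-\frac12\int h(\Delta)^2dt)$. As a function of $\Delta$, it is smooth with values in every $L^q$, $q<\infty$, and its derivatives are bounded on bounded sets. H\"older's inequality gives \eqref{reg} with
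\[
N(X)=|X|_*^2+\Big(\int\Psi^{p/2}Z_T(X,\cdot)d\gamma\Big)^{2/p}\in L^1(\mu).
\]
Using one path $X$ with $N(X)<\infty$, we see that $\Phi$ is $C^2$ on all of $\mathbb X$ and bounded on bounded sets.

Let $\nu$ be a law with bounded support and finite entropy, and let $\mu_s=(1-s)\mu+s\nu$. Put $\Lambda_t=\int Z_td\nu/\int Z_td\mu$. Under $\gamma$ the numerator has all positive moments. The denominator has all negative moments, as one sees by restricting $\mu$ to a ball and using Jensen's inequality. So $\Lambda_t$ has all moments under $\PP$, uniformly in $t$. By \eqref{bayes},
\[
\hat\vartheta^{\mu_s}-\hat\vartheta=\frac{s\Lambda}{1-s+s\Lambda}(\hat\vartheta^\nu-\hat\vartheta).
\]
Let $s\downarrow0$. Since $p>2$, dominated convergence shows that this difference divided by $s$ tends to $\Lambda(\hat\vartheta^\nu-\hat\vartheta)$ in $L^2(dt\otimes\PP)$. The difference itself tends to zero in $L^2(dt\otimes\PP_\nu)$, where $\PP_\nu$ is the model in which $X$ has law $\nu$. Hence
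\[
\frac d{ds}\cJ(\mu_s)\Big|_{s=0+}=\tfrac12\E_\nu\bar Q(x^0+\cM\hat\vartheta)-\cJ(\mu)+\E\int_0^Tm\Lambda(\hat\vartheta^\nu-\hat\vartheta)dt=\varrho\int\Phi\,d(\nu-\mu).
\]
By convexity of $H$ and minimality of $\mu$,
\[
H(\mu)+\int\Phi\,d\mu\le H(\nu)+\int\Phi\,d\nu .
\]
Take $d\nu$ proportional to $1_{\{|X|_*\le n\}}e^{-\Phi}d\gamma$ and let $n\to\infty$. We get $H(\mu)+\int\Phi\,d\mu\le-\log\int e^{-\Phi}d\gamma$. So $e^{-\Phi}$ is integrable, and $\mu$ has zero entropy relative to the normalized measure $e^{-\Phi}d\gamma$. Adding a constant to $\Phi$ finishes the proof.
\end{proof}

Put $\nabla_t\Phi=D\Phi[1_{[t,T]}]$ and $\mathcal I=\int_0^T(\nabla_t\Phi)^2dt$.

\begin{lemma}\label{fisher}
We have $\mathcal I\in L^1(\mu)$, and the drift in (E3) is $\mathfrak b_t(X)=-\E[\nabla_t\Phi(X)|\mathcal F^X_t]$.
\end{lemma}
\begin{proof}
Use the Cameron--Martin basis $e_0=t/\sqrt T$ and $e_i=\sqrt{2T}\sin(i\pi t/T)/(i\pi)$, $i\ge1$. Let $X_i=\int\dot e_i\,dX$, and let $\partial_i$ be the derivative along $e_i$. Then $\mathcal I=\sum_i(\partial_i\Phi)^2$. For $i\ge1$ the $e_i$ are orthogonal in $\mathbb X$, with norms $T/(i\pi)$. So \eqref{reg} gives
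\begin{equation}\label{bessel}
\sum_ii^2(\partial_i\Phi)^2\le CN^2,\qquad\sum_i|\partial_i^2\Phi|\le CN .
\end{equation}
The $X_i$ are independent standard normal variables under $\gamma$. Put $O_i=(|X_i|-i^{1/4})_+$. By (E1),
\begin{equation}\label{over}
\tfrac14\sum_i\E O_i^2\le H(\mu)+\sum_i\log\int e^{O_i^2/4}d\gamma<\infty .
\end{equation}

Under $\mu$, given the other coordinates, $X_i$ has density proportional to $e^{-\psi}$, where $\psi=\Phi+X_i^2/2$. The functions $\psi'$, $\psi''$ and $X_i^2$ are integrable for this density. We may therefore integrate by parts, since the boundary terms vanish along suitable sequences. This gives first $\E(\partial_i\Phi+X_i)^2=\E\partial_i^2\Phi+1<\infty$, and then $\E[(\partial_i\Phi+X_i)X_i]=1$. Subtracting,
\begin{align*}
\E(\partial_i\Phi)^2&=\E\partial_i^2\Phi-\E[X_i\partial_i\Phi]\\
&\le\E|\partial_i^2\Phi|+i^{1/4}\E|\partial_i\Phi|+\tfrac12\E(\partial_i\Phi)^2+\tfrac12\E O_i^2 .
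\end{align*}
By \eqref{bessel} and the Cauchy--Schwarz inequality, $\sum_ii^{1/4}|\partial_i\Phi|\le CN$. Summing over $i$ and using \eqref{over} gives $\E\mathcal I<\infty$.

Finally, integrate by parts along $\int_0^\cdot1_{(s,t]}$, a direction that leaves $X|_{[0,s]}$ unchanged. We obtain $\E[X_t-X_s+\int_s^t\nabla_r\Phi\,dr\,|\,\mathcal F_s^X]=0$, which identifies the drift.
\end{proof}

\begin{theorem}\label{thmP}
Under {\bf (A)} and {\bf (B)}, Game (I) has a Stackelberg equilibrium point $(\bar v_1,\bar v_2)$, and $\bar v_2$ is also optimal among randomized controls. The process $X=\bar W+\varkappa\int_0^\cdot(\bar v_2-\E\bar v_2)dt$ generates $\mathbb F^{\bar W}$ and has law $e^{-\Phi}d\gamma$, with $\Phi$ as in Lemma \ref{gibbs}. Moreover
\[
\bar v_2(t)=\E\bar v_2(t)-\varkappa^{-1}\E\big[\nabla_t\Phi(X)\,\big|\,\mathcal F^{\bar W}_t\big].
\]
\end{theorem}
\begin{proof}
Let $B=X-\int_0^\cdot\mathfrak b(X)dt$ be the Brownian motion in (E3). It suffices to prove that $X$ is $\mathbb F^B$-adapted. Indeed, with $B$ in the role of $\bar W$, the control $\mathfrak b(X)/\varkappa$ is then nonrandomized and has cost $F(\mu)$.

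Take two copies $X,X'$ that are conditionally independent given $B$, and put
\[
D_t^2=\int_0^t|\mathfrak b_s(X)-\mathfrak b_s(X')|^2ds,\qquad\Delta=(X'-X)_{\cdot\wedge t}.
\]
The path $\Delta$ has Cameron--Martin norm $D_t$, and $|\Delta|_*\le CD_t$. The following estimates hold for a.e.\ $(t,\omega)$ with $D_t\le1$.

For a path $w$ vanishing on $[0,t]$, let $g(w),\mathcal I(w),N(w)$ be the values of $\nabla_t\Phi,\mathcal I,N$ at $X_{\cdot\wedge t}+w$. Define $g',\mathcal I',N'$ in the same way from $X'$. Let $\nu,\nu'$ be the conditional laws under $\mu$ of the future increment $w$, given the pasts of $X$ and $X'$ respectively. By Lemma \ref{gibbs}, $d\nu'/d\nu$ is proportional to $e^\ell$, where
\[
\ell(w)=\Phi(X_{\cdot\wedge t}+w)-\Phi(X'_{\cdot\wedge t}+w).
\]
Taylor's formula and \eqref{reg} give $|\ell|\le D_t\sqrt{\mathcal I}+CD_t^2N$, and the same bound with primes. Thus
\[
|\ell|\wedge1\le CD_t\min\big(\sqrt{\mathcal I+N},\sqrt{\mathcal I'+N'}\big),\qquad|g-g'|\le CD_tN' .
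\]
Symmetrizing in $(w,w')$ gives the identity
\[
\nu'(g)-\nu(g)=\iint\big(g(w')-g(w)\big)\tanh\frac{\ell(w')-\ell(w)}2\,\nu(dw)\nu'(dw').
\]
The hyperbolic tangent is bounded in absolute value both by $1$ and by $(|\ell(w)|\wedge1)+(|\ell(w')|\wedge1)$. By Lemma \ref{fisher} and the Cauchy--Schwarz inequality,
\[
|\mathfrak b_t(X)-\mathfrak b_t(X')|=|\nu'(g')-\nu(g)|\le CD_t\big(n_t+\sqrt{n_tj_t}\big),
\]
where $n_t=\nu(\mathcal I+N)+\nu'(\mathcal I'+N')$ and $j_t=\nu(g^2)+\nu'(g'^2)$.

Each summand of $n_t$ is a version of an integrable martingale in the filtration of its own copy. So $n$ is almost surely essentially bounded on $[0,T]$. Also $\E\int_0^Tj_tdt=2\E\mathcal I<\infty$. Gronwall's inequality, applied pathwise to $D^2$ until $D$ reaches $1$, gives $D\equiv0$.

Therefore $X=X'$, and $X$ is a measurable function of $B$. Since $(X,B)|_{[0,t]}$ is independent of the increments of $B$ after $t$, the process $X$ is $\mathbb F^B$-adapted.
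\end{proof}

\section{A Special Case without Equilibrium}

We return to Game (C). Take the normalized game with
\begin{equation}\label{ex}
\begin{gathered}
T=4,\quad c=L=\bar L=0,\quad M=\bar M=1,\quad\bar c=1_{[0,1]},\quad B_2=1_{(1,2]},\quad B_1=1_{(3,4]},\\
f(t)=\exp\big(-3000(1-t)^{-2}\big)1_{[0,1)}(t)+1_{(2,3]}(t),
\end{gathered}
\end{equation}
and positive constants $R,\bar R$. Assumption (A) holds.

The mechanism is as follows. The leader knows $W$ and the follower knows $W+\int f\eta$, so together they know $\eta_1$. They can exploit this by using increments close to time $1$. Increments still closer to time $1$ do better, and there is no limiting strategy.

\subsection{Reduction to a Static Problem}

Let $W,\eta$ be Brownian motions on $[0,1]$ and let $N$ be standard normal, all three independent. Put $(I\phi)_t=\int_0^tf\phi\,ds$. For Borel functions $a,b$ and $\kappa>0$, define
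\[
Y=W+I\eta,\qquad y=\eta_1+a(W)+N,\qquad V_\kappa=\inf_{a,b}\big\{\kappa\E a(W)^2+\E(N-b(Y,y))^2\big\}.
\]

\begin{lemma}\label{static}
Let $\gamma_0=R^2/(1+R)^2$ and $\kappa=(\bar R+\gamma_0)/(1-\gamma_0)$. If the game \eqref{ex} has an equilibrium, randomized or not, then $V_\kappa$ is attained. Moreover $V_\kappa\to0$ as $\kappa\to0$.
\end{lemma}
\begin{proof}
Put $a=\int_1^2v\,dt$, $N=W_3-W_2$ and $y=Y_3-Y_2$. Then $z_T=\eta_1+a$ and $y=z_T+N$. By \eqref{foc}, the follower plays $-\E[z_T|\cY_3]/(1+R)$ on $(3,4]$. Since $a$ is independent of $\eta$,
\[
2J(v)\ge\gamma_0+(1-\gamma_0)\big\{\kappa\E a^2+\E(N-\E[N|\cY_3])^2\big\},
\]
with equality if $v=a1_{(1,2]}$.

The Brownian bridge of $W$ on $[2,3]$ is independent of the other variables involved. So $\E[N|\cY_3]$ is a function of $Y|_{[0,1]}$, $y$ and the increments of $W$ on $[1,2]$. In law, $a$ is a function of $W|_{[0,1]}$, these increments and an independent uniform variable. Condition on the increments and the uniform variable. The expression in braces is then an average of costs of static pairs. Conversely, every square integrable static $a$ is realized by $v=a(W)1_{(1,2]}$. Thus $2\inf J=\gamma_0+(1-\gamma_0)V_\kappa$ in both classes of controls, and a minimizer yields an optimal static pair.

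For the last assertion take $a=\int_0^1\phi\,dW$ and $b=y-\int_0^1\phi\,dY$. Then $N-b=\int_0^1\phi f\eta\,dt-\eta_1$. This is arbitrarily small in $L^2$ when $\phi=1_{[s,1]}/\int_s^1f$ and $s$ is close to $1$.
\end{proof}

\subsection{Nonexistence}

Put $t_k=1-2^{-k}$ and $\epsilon_k=\exp(-3000\cdot4^k)$ for $k\ge0$, so that $\|f\|_{L^2(t_k,1)}\le\epsilon_k$. Let $\chi_k$ be the Brownian bridge of $\eta$ on $[t_k,1]$, extended by zero. It is independent of $\eta-\chi_k$, and $\eta-\chi_k$ is affine on $[t_k,1]$.

\begin{lemma}\label{bridge}
Suppose $(a,b)$ attains $V_\kappa$. Let $Y^k=Y-I\chi_k$, $b_k(Y^k,y)=\E[N|Y^k,y]$ and $D_k=b(Y,y)-b_k(Y^k,y)$. Then $\E D_k^2\le7\epsilon_k^{1/2}$.
\end{lemma}
\begin{proof}
We first record a continuity fact.

$(*)$ \emph{If $\Psi$ is Borel and $h_n(\eta)\to0$ in $L^2(0,1)$ in probability, then $\Psi(W+\int_0^\cdot h_n,\eta,y)\to\Psi(W,\eta,y)$ in probability.}

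Indeed, the law of $(W,\eta,y)$ is equivalent to that of $(W,\eta,N)$. Under the latter, the law of the shifted triple converges in total variation, by the Cameron--Martin theorem. Lusin's theorem then gives $(*)$.

By optimality $b=\E[N|Y,y]$, and by independence $b_k=\E[N|Y,y,\chi_k]$. Hence $\E D_k^2=\E(N-b)^2-\E(N-b_k)^2$, and it suffices to prove
\begin{equation}\label{impr}
V_\kappa\le\kappa\E a^2+\E(N-b_k)^2+7\epsilon_k^{1/2}.
\end{equation}
To do so we may give both players shared randomness independent of $(W,\eta,N)$, since this cannot lower the infimum.

On $[t_k,1]$ write $f(\eta-\chi_k)=s_1e_1+s_2e_2$, with deterministic orthonormal $e_1,e_2\in L^2(t_k,1)$. The $s_i$ are linear combinations of $\eta_{t_k}$ and $\eta_1$, and $\|s_i\|_2\le\epsilon_k$. Since $f>0$ on $[0,1)$, there are step functions $\phi_i^n$ such that
\[
s_i^n:=\int_0^1\phi_i^n\,dY-\int_0^1\phi_i^n\,dW=\int_0^1\phi_i^nf\eta\,dt\longrightarrow s_i\quad\text{in }L^2 .
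\]

The shared randomness consists of independent objects $(r_1,U_1)$, $(r_2,U_2)$ and $W^\perp$. Here $r_i$ is the length of a standard normal vector in $\mathbb R^3$, and $U_i$ is uniform on $[-r_i,r_i)$ given $r_i$. Then $U_i$ is standard normal and $\E r_i^{-1}=\sqrt{2/\pi}$. The process $W^\perp$ is a Brownian motion started from zero at time $t_k$, with its components along $e_1,e_2$ removed. Reducing modulo $2r_i$ into $[-r_i,r_i)$, the leader and the follower compute, respectively,
\[
G_i=\Big(U_i+\int_0^1\phi_i^n\,dW\Big)\bmod2r_i,\qquad G_i'=\Big(U_i+\int_0^1\phi_i^n\,dY\Big)\bmod2r_i .
\]
The leader forms the path $W'$ that equals $W$ up to $t_k$ and then has increments $dW^\perp+\sum_iG_ie_i\,dt$. The follower forms $Y'$ from $Y$ and $G_i'$ in the same way.

Given $(W,\eta,N,W^\perp,r_1,r_2)$, the $G_i$ are independent and uniform. So $(W',\eta,N)$ has the law of $(W,\eta,N)$, and the law of $(W',\eta,N,r_1,r_2)$ does not depend on $n$. Let $E_n$ be the event that $G_i'\ne G_i+s_i^n$ for some $i$. It is independent of $N$, and for large $n$
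\[
\PP(E_n)\le\sum_i\E|s_i^n|\,\E(2r_i)^{-1}\le\epsilon_k .
\]
Outside $E_n$,
\[
Y'=W'+I(\eta-\chi_k)+\sum_i(s_i^n-s_i)\int_0^\cdot e_i\,dt .
\]

Let the leader use $a(W')$, so that the follower receives $y'=\eta_1+a(W')+N$. Let the follower use $b_k(Y',y')$, clipped to $[-J_0,J_0]$ with $J_0=\epsilon_k^{-1/4}\ge1$. The control cost is unchanged. The event $E_n$ contributes at most $4J_0^2\epsilon_k$ to the squared error. By $(*)$, the upper limit of the remaining contribution is at most
\[
\E(N-b_k)^2+\E(|b_k|-J_0)_+^2\le\E(N-b_k)^2+3J_0^{-2},
\]
where we used $\E b_k^4\le\E N^4=3$. This proves \eqref{impr}.
\end{proof}

\begin{theorem}\label{thmC}
For all sufficiently small constants $R,\bar R>0$, Game (C) with the data \eqref{ex} has no Stackelberg equilibrium point and no randomized equilibrium.
\end{theorem}
\begin{proof}
By Lemma \ref{static}, it suffices to show that $V_\kappa>1/20$ whenever $V_\kappa$ is attained. Let $(a,b)$ be optimal, and put
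\[
\ell_k(t)=2^k(t-t_k)_+,\qquad\eta^{(k)}=\chi_0+\eta_1\ell_k,\qquad\beta_k=b(W+I\eta^{(k)},y).
\]
Then $\eta^{(0)}=\eta$ and $\beta_0=b(Y,y)$. The paths $\eta^{(k)}$ and $\eta^{(k+1)}$ agree on $[0,t_k]$ and at time $1$. They therefore give the same $Y^k$ and the same $y$. Viewing $D_k$ as a function of $(W,\eta,N)$, we get
\begin{equation}\label{tele}
\beta_{k+1}-\beta_k=D_k(W,\eta^{(k+1)},N)-D_k(W,\eta^{(k)},N).
\end{equation}

Given $\eta_1$, the path $\eta^{(j)}$ is obtained by shifting the bridge $\chi_0$ by $\eta_1(\ell_j-\ell_0)$. So its law has entropy $(2^j-1)/2$ relative to Wiener measure. Lemma \ref{bridge} gives
\[
\PP(|D_k|>\epsilon_k^{1/8})\le7\epsilon_k^{1/4}\le\epsilon_k^{1/8}.
\]
By (E1), for $j\in\{k,k+1\}$,
\[
\PP\big(|D_k(W,\eta^{(j)},N)|>\epsilon_k^{1/8}\big)\le\frac{2^k+1}{375\cdot4^k}\le\frac{2^{1-k}}{375}.
\]
Since $2\sum_k\epsilon_k^{1/8}<0.1$, \eqref{tele} shows that $\sup_k|\beta_k-\beta_0|\le0.1$ with probability at least $1-8/375$.

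We have $\|f\ell_k\|_{L^2(0,1)}\to0$. By $(*)$, $\beta_k$ converges in probability to $\beta_\infty=b(W+I\chi_0,y)$. Given $(W,\chi_0,y)$, the variable $N$ is normal with variance $1/2$, because $(\eta_1,N)$ is independent of $(W,\chi_0)$. Hence $\PP(|N-\beta_\infty|\le\frac12)\le\pi^{-1/2}<0.57$. It follows that
\[
\PP(|N-\beta_0|>0.4)\ge1-0.57-\tfrac8{375}>0.4 ,
\]
and so $V_\kappa\ge\E(N-\beta_0)^2>0.064$.
\end{proof}

\begin{Remark}
Game (I) with the same data has a randomized equilibrium, by Theorem \ref{thmB}. So the failure in Theorem \ref{thmC} comes from the common observation noise.
\end{Remark}

\section{Application to Dynamic Cooperative Advertising}

In the advertising model of \cite[Section 5]{ZS}, a manufacturer leads and a retailer follows. The brand image satisfies
\[
dx=(\beta_2v_2-\beta_1v_1-\delta x)dt+\sigma\,dW+\bar\sigma\,d\bar W ,
\]
with constant coefficients, $\beta_2>0$, and constant effort costs. Assumption (A) holds when sales revenue is linear in the brand image, that is, when $\kappa_1=\kappa_2=0$ in the notation there. Our results do not cover $\kappa_i>0$, which gives negative state weights.

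For a constant observation gain $f$, we have $\varepsilon=\sqrt T\min(|f|,|\bar\sigma|)$. By Lemma \ref{nest}, the information is not nested as soon as $f\bar\sigma\ne0$. If the manufacturer observes $W$, Theorem \ref{thmA} gives a unique equilibrium when $f$ or $\bar\sigma$ is small, and \eqref{fb} approximates it to order $\varepsilon$. If the manufacturer observes $\bar W$ and $\bar\sigma\ne0$, Theorem \ref{thmP} gives an equilibrium for every horizon and every observation gain.

\section{Concluding remarks}

With a common observation noise, the nesting hypothesis of \cite{ZS} can be relaxed to smallness of $\varepsilon$, and the auxiliary solvability conditions can be removed. For general data an equilibrium may fail to exist. With independent observation noises, a randomized equilibrium always exists under (A), and randomization is unnecessary under (B).

Several questions remain open. We do not know whether nonexistence occurs in Game (C) with constant coefficients, or how far (B) can be weakened. We have not optimized $\varepsilon_0$. The case in which the leader's observation also depends on the state, raised in \cite[Remark 2.2]{ZS}, is not treated here.

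\end{document}
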